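# Nearly Reversible Local Measurement and the Memory Cost of Low-Dissipation Quantum Generators

Claude

*Autonomous unpublished manuscript*

**Abstract.** Loomis and Crutchfield showed that two families of quantum generators cannot both compress memory and avoid locality dissipation. We make this exclusion quantitative for arbitrary quantum instruments whose stationary memory has finite entropy. The tool is a dimension-free remainder term for Holevo's bound. For every stationary finite-alphabet process, we classify the generators with zero dissipation and show that the least memory entropy at dissipation $\delta$ tends to the entropy of the reverse causal state as $\delta\to0$. With finitely many such states, the compression is $O(\delta)$, and this order is optimal. For every finite-rank process, including any process with a finite-dimensional quantum generator, we determine the least quantum and classical memory up to $o(\ln(1/\delta))$. Both are given by the entropy of the reverse causal state at Hellinger resolution $\sqrt\delta$.

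*Keywords:* stochastic process, generator, retrodiction, modularity dissipation, Holevo bound, information dimension.

## I. Introduction

A machine that simulates a stochastic process spends both memory and work. Quantum mechanics can lower each cost relative to a given classical design [1, 2]. Whether it also lowers the memory needed to meet a stringent work budget is a different question, because the classical design may change with the budget.

The relevant work cost is the *locality dissipation* of Boyd, Mandal, and Crutchfield [3]. A generator acts on its memory and one tape cell at a time, so it pays for any correlation with the rest of the tape that it destroys. Loomis and Crutchfield [4] characterized the local operations that destroy none. They deduced that dissipationless classical generators are retrodictors, and that dissipationless $q$-machines and reverse $q$-machines achieve no compression. They asked whether this persists for other quantum generators. Elliott [5] extended it to pure-state implementations of nonunifilar hidden Markov models (HMMs). Later work has examined the energetics of quantum agents and transducers [6, 7].

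The exclusion theorems of Refs. [4, 5] concern exactly zero dissipation. They leave room for a quantum generator with very little dissipation and far less memory than any comparable classical one. This matters because even a two-state HMM can require infinite memory at zero dissipation. Garner's delay buffers [8] approach zero dissipation with growing memory, but do not determine how much memory is necessary.

We address this in three steps. First, we bound the information lost in a local measurement from below, with no dependence on dimension (Theorem 1). Second, we settle the question of Ref. [4] for all quantum generators of finite memory entropy (Theorem 2). When the reverse $\epsilon$-machine is finite, the exclusion becomes a linear inequality between compression and dissipation (Theorem 3).

Third, we find the memory required by any finite-rank process at dissipation $\delta$, up to $o(\ln(1/\delta))$ (Theorem 4). The lower bound covers all quantum generators, and classical generators meet it while reproducing the process exactly. The answer is governed by an information dimension. Such dimensions were previously connected to lossy prediction, diverging statistical complexity, and approximate generation [9–11].

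Proofs are collected in the Supplementary Materials.

## II. Thermodynamics of Quantum Generators

Fix a stationary process $(X_t)$ on a finite alphabet $\mathcal X$, with entropy rate $h$. Blocks $X_{a:b}$ include both endpoints. Logarithms are natural, and work is in units of $k_BT$.

A *quantum generator* consists of completely positive maps $\mathcal E_x$ on a separable Hilbert space, with trace-preserving sum, and a state $\rho=\sum_x\mathcal E_x(\rho)$, such that
$$\Pr(x_1\dots x_t)=\operatorname{Tr}\mathcal E_{x_t}\cdots\mathcal E_{x_1}(\rho).$$
Its *memory* is the von Neumann entropy $H(\rho)$, which we require to be finite. We restrict to the support of $\rho$, which is invariant. A *classical generator* is the diagonal case: a stationary HMM with countably many states and finite state entropy. Irreducibility is not required.

Let $S_t$ be the memory system just after $X_t$ is emitted. The locality dissipation [3, 4] is
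$$\Delta_t=I(S_t:X_{1:t})-I(S_{t+1}X_{t+1}:X_{1:t}),\qquad \Delta=\sup_t\Delta_t .$$

**Proposition 1.** *The sequence $\Delta_t$ is nondecreasing, with limit $\Delta=h-H(X_1|S_1)$. For every $L$,*
$$I(X_{1:L}:S_L)-I(X_{1:L}:X_{L+1:\infty})\le L\Delta .$$

The formula for $\Delta$ is the familiar steady-state cost [2, 5]. The inequality says that, when dissipation is small, running the generator extracts almost everything its memory holds about the recent past.

Our objects of study are
$$M_q(\delta)=\inf\{H(\rho):\Delta\le\delta\}$$
and its classical counterpart $M_c(\delta)\ge M_q(\delta)$. An empty infimum is $+\infty$.

Read the past backward, as $(X_0,X_{-1},\dots)\in\Omega=\mathcal X^{\mathbb N}$, and call its law $P$. The *reverse causal state* $\Sigma=\Sigma_0$ is the conditional law of this past given $X_{1:\infty}$. Put $C^-=H(\Sigma)$, with value $+\infty$ unless $\Sigma$ is discrete. In the discrete case, the *reverse $\epsilon$-machine* has
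$$\pi_\sigma=\Pr(\Sigma=\sigma),\qquad T^{(x)}_{\sigma'\sigma}=\Pr(\Sigma_1=\sigma',X_1=x\mid\Sigma_0=\sigma).$$

We compare laws by the Hellinger distance, $d^2(\mu,\nu)=\int(\sqrt{d\mu}-\sqrt{d\nu})^2$. Write $d_L$ for the distance between their length-$L$ marginals.

## III. Nearly Reversible Local Measurement

Let a POVM $\Lambda$, with outcome $Y$ in a standard Borel space, measure a system $S$ in state $\rho$. Define a *twin outcome* $Y'$ by
$$\Pr(Y\in B,\,Y'\in B')=\operatorname{Tr}\big[\rho^{1/2}\Lambda(B)\rho^{1/2}\Lambda(B')\big].$$
It is obtained by applying the complex-conjugate measurement to the other half of the canonical purification. The two outcomes have the same law.

**Theorem 1 (Nearly reversible measurement).** *Let $W$ be a finite classical variable correlated with $S$, and suppose $H(\rho)<\infty$. Put $f(y)=\Pr(W\in\cdot\mid Y=y)$. Then $I(Y:Y')\le H(\rho)$, and*
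$$I(W:S)-I(W:Y)\ \ge\ \tfrac12\,\mathbb E\,d^2\big(f(Y),f(Y')\big).$$

Kafri and Deffner [12] and Carlen and Lieb [13] used Golden–Thompson inequalities to obtain entropy remainder terms, and our proof follows that method. Wilde [14] gave a remainder for Holevo's bound in terms of a recovery map. The form above is useful here because it measures a distance between two classical posteriors whose mutual information is limited by the memory.

Take $W=X_{1-L:0}$, $S=S_0$, and $Y=X_{1:\infty}$. The twin does not depend on $L$, so Proposition 1 gives the following.

**Corollary 1.** *Every quantum generator induces a coupling of two copies $\Sigma,\Sigma'$ of the reverse causal state with*
$$I(\Sigma:\Sigma')\le H(\rho),\qquad \mathbb E\,d_L^2(\Sigma,\Sigma')\le2L\Delta\quad\text{for all }L. \tag{1}$$

## IV. Thermodynamics of Memory Compression

As $\Delta\to0$, the two copies in (1) must agree. This gives a general form of the exclusion theorem.

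**Theorem 2 (Efficient quantum generators).** *For every stationary finite-alphabet process,*
$$\lim_{\delta\downarrow0}M_q(\delta)=M_q(0)=M_c(0)=C^- .$$
*A quantum generator has $\Delta=0$ if and only if $C^-<\infty$ and there are states $\omega_\sigma$ with mutually orthogonal supports such that*
$$\rho=\bigoplus_\sigma\pi_\sigma\omega_\sigma,\qquad \mathcal E_x(\omega_\sigma)=\sum_{\sigma'}T^{(x)}_{\sigma'\sigma}\,\omega_{\sigma'} .$$

Thus every dissipationless generator runs the reverse $\epsilon$-machine on orthogonal states. Unlike Refs. [4, 5], the theorem does not assume that the generator was built from a classical one.

**Theorem 3 (Linear price of compression).** *Suppose there are $N$ reverse causal states, with $2\le N<\infty$. Choose $L$ with $\beta:=\min_{\sigma\ne\sigma'}d_L^2(\sigma,\sigma')>0$, and put $\pi_*=\min_\sigma\pi_\sigma$. Every quantum generator satisfies*
$$C^--H(\rho)\le\frac{12L}{\beta\sqrt{\pi_*}}\,\Delta .$$
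*If $\operatorname{rank}\rho<N$, then $\Delta\ge\beta\pi_*/(2L)$. The linear order is optimal: the symmetric binary Markov chain with flip probability in $(0,\frac12)$ has $M_c(\delta)-M_q(\delta)=\Theta(\delta)$ as $\delta\to0$.*

## V. Thermodynamics of Finite-Rank Processes

When $C^-=\infty$, Theorem 2 says that memory diverges as $\delta\to0$. A quantum generator might still make it diverge more slowly.

A process has *finite rank* if the matrix $[\Pr(uv)]_{u,v}$, indexed by words, has finite rank. A quantum generator of dimension $m$ gives rank at most $m^2$. In particular, every process generated by a finite-state HMM has finite rank.

For a finite-rank process, the support of $\Sigma$ is compact under $d$. Choose a maximal $\eta$-separated subset of it. Let $[\Sigma]_\eta$ be the point of this subset nearest to $\Sigma$, with a fixed rule for ties, and put
$$H_\eta=H([\Sigma]_\eta).$$

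**Theorem 4 (Memory at low dissipation).** *Fix a stationary finite-rank process and put $\ell=\ln(1/\delta)$. There is a constant $C$, depending on the process, such that for all sufficiently small $\delta>0$,*
$$H_{\sqrt\delta}-C\ln\ell\ \le\ M_q(\delta)\ \le\ M_c(\delta)\ \le\ H_{\sqrt\delta}+C\ell^{2/3}\ln\ell .$$
*If the process has a finite-state HMM, the upper error improves to $C\ln\ell$, and finite-state generators achieve it. If every symbol-labeled transition probability of that HMM is positive, both errors improve to $C$.*

**Corollary 2.** *Every finite-rank process has $M_c(\delta)-M_q(\delta)=o(\ln(1/\delta))$. If its Hellinger information dimension $D=\lim_{\eta\to0}H_\eta/\ln(1/\eta)$ exists, then*
$$\lim_{\delta\to0}\frac{M_q(\delta)}{\ln(1/\delta)}=\lim_{\delta\to0}\frac{M_c(\delta)}{\ln(1/\delta)}=\frac D2 .$$

Memory of order $\ln(1/\delta)$ is already necessary for some two-state HMM processes. An example appears in Section E.2.

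The lower bound combines (1) with exponential forgetting. We prove the latter by adapting the exterior-square argument of Benoist, Fraas, Pautrat, and Pellegrini [15].

The upper bounds replace a conditional law by a random nearby law with the same mean. This is the interpolation used for belief grids in control theory [16], and it leaves the generated process unchanged. For general finite-rank processes, the available conditional laws may form a curved body whose extreme points cannot be rounded in this way. We therefore round to signed measures and truncate them. The small remainder is recycled by repeatedly subtracting minorants, in the spirit of Nummelin splitting [17].

## VI. Concluding Remarks

The incompatibility of compression and perfect efficiency holds for all quantum generators of finite memory entropy, and it is stable. With finitely many reverse causal states, a quantum advantage can survive at small dissipation, but it is at most proportional to that dissipation. For any finite-rank process, quantum and classical generators have the same memory cost at order $\ln(1/\delta)$.

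We have not shown that the unbounded error terms in Theorem 4 are necessary. For infinite-rank processes with $C^-=\infty$, we prove divergence but give no matching rate. The analogue of Theorem 4 for memory dimension is also left open.

---

# Supplementary Materials

Sections A–C prove Proposition 1 and Theorems 1–3. Section D proves the lower bound of Theorem 4, and Section E constructs the matching classical generators.

## A. Notation and Standard Facts

For a finite signed measure $\mu$ on $\Omega$ and a word $w$, let $\mu(w)$ be the mass of the corresponding cylinder. Define
$$(\tau_w\mu)(B)=\mu(wB),\qquad \mu_w=\tau_w\mu/\mu(w)\quad\text{when }\mu(w)>0.$$
Bayes' rule gives $\Sigma_0=(\Sigma_1)_{X_1}$ almost surely.

Minima, positive parts, and other positively homogeneous functions of measures are defined through densities. They commute with $\tau_w$.

We extend $d$ to a metric on signed measures by using the signed root $a^{1/2}=\operatorname{sgn}(a)\sqrt{|a|}$. Then
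$$d^2(\mu,\nu)=\sum_{|w|=L}d^2(\tau_w\mu,\tau_w\nu), \tag{S1}$$
$$\tfrac12d^2(\mu,\nu)\le\|\mu-\nu\|_1\le d(\mu,\nu)\big(\|\mu\|_1^{1/2}+\|\nu\|_1^{1/2}\big). \tag{S2}$$
For probability measures, $d^2$ is at most the relative entropy.

Write $D(A\|B)=\operatorname{Tr}A(\ln A-\ln B)$. Besides data processing and Holevo's bound, we use three matrix inequalities.

- **Klein:** $D(A\|B)\ge\operatorname{Tr}A-\operatorname{Tr}B$ for $A\ge0$ and $B>0$.
- **Operator Jensen** [18]: $\Phi(\ln g)\le\ln\Phi(g)$ for a unital positive map $\Phi$ and positive invertible $g$.
- **Strengthened Golden–Thompson** [19]: $\operatorname{Tr}e^{A+B}\le\operatorname{Tr}(e^{A/2}e^{B/2})^2$ for Hermitian $A,B$.

The constant $C$ may change between occurrences. It depends only on the process and, where one is fixed, its HMM.

## B. Dissipation and Local Measurement

**Proof of Proposition 1.** Put $g_t=H(X_{1:t}|S_t)$, with $g_0=0$. Stationarity and the chain rule give
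$$\Delta_t=g_{t+1}-g_t-g_1,\qquad g_{t+1}-g_t=H(X_1|X_{2:t+1}S_{t+1}).$$
By data processing, these increments are nondecreasing. Since
$$H(X_{1:t})-H(\rho)\le g_t\le H(X_{1:t}),$$
their limit is $h$. Hence $\Delta_t\uparrow h-g_1$, and $g_L\ge Lg_1$. Finally, $H(X_{1:L}|X_{L+1:\infty})=Lh$, so the stated information difference equals $Lh-g_L\le L\Delta$. $\square$

**Proof of Theorem 1.** For any finite partition of the outcomes, the operators $\rho^{1/2}\Lambda(B)\rho^{1/2}$ form an ensemble with average $\rho$. Holevo's bound, followed by a supremum over partitions, gives $I(Y:Y')\le H(\rho)$.

Write the state of $WS$ as $\sum_w|w\rangle\langle w|\otimes A_w$, so that $\sum_wD(A_w\|\rho)=-H(W|S)$. For $\varepsilon>0$, set
$$F_w=\int(f_w+\varepsilon)^{1/2}\,d\Lambda,\qquad G_w=\int\ln(f_w+\varepsilon)\,d\Lambda .$$
Let $\Pi$ project onto finitely many leading eigenvectors of $\rho$, and let a hat denote compression to its range. Operator Jensen gives $\hat G_w\le2\ln\hat F_w$. Applying Klein's inequality and then Golden–Thompson,
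$$\begin{aligned}
D(\hat A_w\|\hat\rho)-\operatorname{Tr}\hat A_w\hat G_w
&\ge\operatorname{Tr}\hat A_w-\operatorname{Tr}e^{\ln\hat\rho+2\ln\hat F_w}\\
&\ge\operatorname{Tr}\hat A_w-\operatorname{Tr}(\hat\rho^{1/2}\hat F_w)^2 .
\end{aligned}$$

Now apply data processing to the channel that keeps the $\Pi$ block and replaces the complementary block by its trace. Since $a\ln(a/p)\ge-p$, this gives
$$D(\hat A_w\|\hat\rho)\le D(A_w\|\rho)+\operatorname{Tr}(1-\Pi)\rho .$$
All other terms converge as $\Pi\uparrow1$, because $F_w$ and $G_w$ are bounded. Taking this limit and summing over $w$ yields
$$-H(W|S)-\mathbb E\ln(f_W(Y)+\varepsilon)\ge1-\mathbb E\sum_w\sqrt{(f_w(Y)+\varepsilon)(f_w(Y')+\varepsilon)} .$$
As $\varepsilon\downarrow0$, the left side tends to $I(W:S)-I(W:Y)$ and the right side to $\frac12\mathbb E\,d^2(f(Y),f(Y'))$. $\square$

## C. Efficient and Nearly Efficient Generators

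Here $\Lambda$ is the POVM of the future output, and $\Lambda_\sigma$ is the effect of the event $\Sigma=\sigma$.

**Proof of Theorem 2.** Suppose $C^-<\infty$. The recursion $\Sigma_0=(\Sigma_1)_{X_1}$ defines a stationary HMM running backward, whose time reversal is the reverse $\epsilon$-machine. It has $H(X_1|\Sigma_1)=h$, so its dissipation is zero. Therefore, whether or not $C^-$ is finite,
$$M_q(\delta)\le M_q(0)\le M_c(0)\le C^- .$$

Conversely, take generators with states $\rho_k$ and dissipation tending to zero. The metric $\sum_L2^{-L}d_L$ induces the weak topology on the compact space of laws on $\Omega$. By (1), the associated couplings converge weakly to the diagonal coupling. Lower semicontinuity of mutual information gives
$$\liminf_k H(\rho_k)\ge I(\Sigma:\Sigma)=C^- .$$
This proves the first assertion.

Now let $\Delta=0$. Then $\Sigma=\Sigma'$ almost surely, so $C^-\le H(\rho)<\infty$ and
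$$\operatorname{Tr}\rho^{1/2}\Lambda_\sigma\rho^{1/2}(1-\Lambda_\sigma)=0 .$$
It follows that $\Lambda_\sigma\rho^{1/2}=\Lambda_\sigma\rho^{1/2}\Lambda_\sigma$. The right side is Hermitian, so $\Lambda_\sigma$ commutes with $\rho$. Faithfulness of $\rho$ then makes $\Lambda_\sigma$ a projector. Thus $\rho=\bigoplus_\sigma\pi_\sigma\omega_\sigma$, where $\pi_\sigma\omega_\sigma=\Lambda_\sigma\rho$.

Put $B_x=\bigoplus_\sigma\sigma(x)\pi_\sigma\omega_\sigma$. It has the same trace as $\mathcal E_x(\rho)$, and
$$\sum_xD(\mathcal E_x(\rho)\|B_x)=H(X_1|\Sigma_1)-H(X_1|S_1)=0 .$$
Hence $\mathcal E_x(\rho)=B_x$.

The effect $\mathcal E_x^\dagger(\Lambda_{\sigma'})$ represents the event $\{X_1=x,\Sigma_1=\sigma'\}$. Null events have zero effect, so it vanishes if $\sigma'(x)=0$ and is otherwise at most $\Lambda_{\sigma'_x}$. Consequently, $\mathcal E_x(\omega_\sigma)$ is supported on the blocks $\sigma'$ with $\sigma'_x=\sigma$. These sets of blocks are disjoint for distinct $\sigma$. Comparing with $B_x$ gives
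$$\mathcal E_x(\pi_\sigma\omega_\sigma)=\sum_{\sigma':\,\sigma'_x=\sigma}\pi_{\sigma'}\sigma'(x)\,\omega_{\sigma'},$$
which is the claimed transition rule.

Conversely, that rule and orthogonality give $H(X_1|S_1)=H(X_1|\Sigma_1)=h$. $\square$

**Proof of Theorem 3.** By (1), $p:=\Pr(\Sigma\ne\Sigma')\le2L\Delta/\beta$.

*Dimension.* We have $\Pr(\Sigma=\Sigma'=\sigma)\le\pi_\sigma\|\Lambda_\sigma\|$. Also $\|\Lambda_\sigma\|\le1$ and $\sum_\sigma\|\Lambda_\sigma\|\le\operatorname{rank}\rho$. If this rank is below $N$, then
$$p\ge\sum_\sigma\pi_\sigma(1-\|\Lambda_\sigma\|)\ge\pi_* .$$

*Entropy.* A Naimark dilation makes the $\Lambda_\sigma$ projectors without changing $H(\rho)$ or the twin law. Relative to $\Lambda_\sigma$, write
$$\rho^{1/2}=\begin{pmatrix}A&B\\B^\dagger&G\end{pmatrix}.$$
Then $\operatorname{Tr}BB^\dagger=p_\sigma:=\Pr(\Sigma=\sigma\ne\Sigma')$. Moreover $\operatorname{Tr}A^2\le\pi_\sigma$ and $0\le A,G\le1$. Thus
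$$\operatorname{Tr}\Lambda_\sigma\rho^{3/2}=\operatorname{Tr}(A^3+2ABB^\dagger+BGB^\dagger)\le\pi_\sigma^{3/2}+3p_\sigma .$$
Using $\ln u\le2(\sqrt u-1)$,
$$C^--H(\rho)=\sum_\sigma\operatorname{Tr}\Lambda_\sigma\rho\ln\frac{\rho}{\pi_\sigma}\le2\sum_\sigma\Big(\frac{\operatorname{Tr}\Lambda_\sigma\rho^{3/2}}{\sqrt{\pi_\sigma}}-\pi_\sigma\Big)\le\frac{6p}{\sqrt{\pi_*}} .$$

*Optimality.* Let the flip probability be $(1-a)/2$, with $0<a<1$. There are two equiprobable reverse causal states. Generate the chain by measuring a qubit in the computational basis and, on outcome $x$, preparing the Bloch vector $(g,0,(-1)^xa)$, with $g$ small. The stationary Bloch vector is $(g,0,0)$.

Let $\phi(u)$ be $\ln2$ minus the entropy at Bloch radius $u$, so that $\phi'=\operatorname{artanh}$. Then
$$C^--H(\rho)=\phi(g)=\tfrac12g^2+O(g^4),$$
$$\Delta=\phi\big(\sqrt{a^2+g^2}\big)-\phi(g)-\phi(a)=\tfrac12g^2\Big(\frac{\operatorname{artanh}a}{a}-1\Big)+O(g^4).$$
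Together with the entropy bound, this shows $\ln2-M_q(\delta)=\Theta(\delta)$.

For a classical generator, the twins are independent and identically distributed given $S_0$. The best guess of $\Sigma$ from $S_0$ therefore errs with probability at most $p$. This guess is a function of $S_0$ whose law is within $p$ of uniform, so $H(S_0)\ge\ln2-O(p^2)$. Hence $\ln2-M_c(\delta)=O(\delta^2)$. $\square$

## D. Finite-Rank Processes

Let $V=\operatorname{span}\{\tau_wP\}$, of dimension $r+1$. If $r=0$, the process is i.i.d. and Theorem 4 is trivial, so assume $r\ge1$.

Stationarity gives $\tau_wP\le P$. We therefore identify elements of $V$ with bounded densities relative to $P$, and write $\|\cdot\|$ for the $L^\infty(P)$ norm. All norms on $V$ are equivalent.

Let $V_1$ be the affine space of elements of $V$ with total mass one, and let $K$ be its compact convex subset of probability measures. Conditioning preserves $K$. By martingale convergence, $\Sigma$ is almost surely a weak limit of laws $P_w\in K$, so $\Sigma\in K$.

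### 1. Forgetting

**Lemma 1.** *There is $\gamma\in(0,1)$ such that, for all $L$, all $z\in V$, and all $\mu,\nu\in K$,*
$$\sum_{|w|=L,\ P(w)>0}\|\tau_wz-z(w)P_w\|\le C\gamma^L\|z\|, \tag{S3}$$
$$d^2(\mu,\nu)\le d_L^2(\mu,\nu)+C\gamma^L. \tag{S4}$$

*Proof.* Fix a Euclidean structure on $V$. Let $\alpha_w$ be the operator norm of $\wedge^2\tau_w$, and put $a_L=\sum_{|w|=L}\sqrt{\alpha_w}$. Then $a_{L+L'}\le a_La_{L'}$. We show that $a_L\to0$, which implies $a_L\le C\gamma^L$.

Choose finitely many words $u$ for which the $\tau_uP$ form a basis of $V$. Choose words $v$ whose evaluations form a basis of $V^*$. In these coordinates, the entries of $\tau_w$ are $P(uwv)$. For $P(w)>0$, write
$$\frac{P(uwv)}{P(w)}=\frac{P(uw)}{P(w)}\frac{P(wv)}{P(w)}+e_{uv}(w).$$
The first term has rank one, and all quantities are bounded by one in absolute value. Expanding the $2\times2$ minors gives $\alpha_w\le CP(w)^2\max_{u,v}|e_{uv}(w)|$.

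Let $m$ bound the lengths of the chosen words. Given an $L$-block, the mutual information between its two adjacent $m$-blocks is at most $m[H(X_{L+1}|X_{1:L})-h]$, which tends to zero. By Pinsker's inequality, each $e_{uv}$ tends to zero in probability. Hence $a_L\to0$.

Contracting $\tau_wz\wedge\tau_wz'$ with the total-mass functional gives
$$\|z'(w)\tau_wz-z(w)\tau_wz'\|\le C\alpha_w\|z\|\|z'\|. \tag{S5}$$
Since $\|\tau_wz\|_1\le P(w)\|z\|$, we also have $\sqrt{\alpha_w}\le CP(w)$. Take $z'=P$ in (S5), divide by $P(w)$, and sum to obtain (S3).

For (S4), sum over words of length $L$ with $\mu(w)\nu(w)>0$:
$$\begin{aligned}
d^2(\mu,\nu)-d_L^2(\mu,\nu)&=\sum_w\sqrt{\mu(w)\nu(w)}\,d^2(\mu_w,\nu_w)\\
&\le C\sum_w\sqrt{\mu(w)\nu(w)\|\mu_w-\nu_w\|_1}\ \le\ Ca_L .
\end{aligned}$$
The first inequality uses $d^2\le2$ and (S2). The second uses (S5). $\square$

### 2. Geometry

Let $B(c,\eta)$ denote a closed $d$-ball in $V_1$.

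**Lemma 2.**

*(a) For $c\in V_1$ and $\eta>0$, there is a simplex $\Gamma(c,\eta)$ with $B(c,\eta)\subset\Gamma(c,\eta)\subset B(c,C\eta)$.*

*(b) For $t\ge1$, an $\eta$-separated subset of $B(c,t\eta)$ has at most $Ct^{2r}$ points.*

*(c) Let $U,U'$ be random elements of $K$, and let $J$ be discrete. Suppose that, given $(U',J)$, the variable $U$ lies in an $\eta$-separated set. Then*
$$H(U|U',J)\le C+C\ln\big(1+\eta^{-2}\,\mathbb E\,d^2(U,U')\big).$$

*Proof.* For real $a,z$, the quantity $((a+z)^{1/2}-a^{1/2})^2$ is within absolute constant factors of $z^2/(|a|+|z|)$. To see this, treat equal and opposite signs of $a$ and $a+z$ separately. The latter function is even and convex in $z$. Therefore
$$E_c(\eta)=\Big\{z\in V:\ z(\Omega)=0,\ \int\frac{z^2}{|c|+|z|}\,dP\le\eta^2\Big\}$$
is a symmetric convex body of dimension $r$. For $t\ge1$,
$$c+E_c(\eta/C)\subset B(c,\eta)\subset c+E_c(C\eta),$$
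$$tE_c(\eta)\subset E_c(t\eta)\subset t^2E_c(\eta).$$
By John's ellipsoid theorem, any symmetric convex body $E\subset\mathbb R^r$ lies in a simplex contained in $r^{3/2}E$. This proves (a).

The same inclusions give $\operatorname{vol}B(p,3t\eta)\le Ct^{2r}\operatorname{vol}B(p,\eta/3)$ for every $p\in V_1$. For the points $p$ in (b), the smaller balls are disjoint subsets of $B(c,2t\eta)$, and each larger ball contains $B(c,2t\eta)$. Comparing volumes proves (b).

For (c), let $k$ be the least nonnegative integer with $d(U,U')\le2^k\eta$. Part (b) gives $H(U|U',J,k)\le C(1+\mathbb Ek)$, and $H(k)\le1+\mathbb Ek$. Now apply Jensen's inequality to $k\le1+\frac12\log_2(1+d^2(U,U')/\eta^2)$. $\square$

### 3. The lower bound in Theorem 4

From now on, abbreviate $[\Sigma]_{\sqrt\delta}$ to $[\Sigma]$. Take a quantum generator with $\Delta\le\delta$, and choose $L=O(\ell)$ with $\gamma^L\le\delta$. Equations (1) and (S4) give $\mathbb E\,d^2([\Sigma],\Sigma')\le C\ell\delta$. By Lemma 2(c),
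$$H_{\sqrt\delta}\le I(\Sigma:\Sigma')+H([\Sigma]\mid\Sigma')\le H(\rho)+C\ln\ell . \tag{S6}$$
$\square$

## E. Classical Generators

### 1. Splitting schemes

We first generate the backward sequence $Z_k=X_{1-k}$ and then reverse time.

A *splitting scheme of block length $b$* is a countable family of probability laws $Q_s$ on $\Omega$, with decompositions
$$\tau_wQ_s=\sum_{s'}a^w_{ss'}Q_{s'},\qquad a^w_{ss'}\ge0,\quad |w|=b.$$
From $s$, it emits $w$ and moves to $s'$ with probability $a^w_{ss'}$. Iterating the decompositions shows that its output law from $s$ is $Q_s$.

We require a stationary distribution $\pi$ with $H(\pi)<\infty$ and $\sum_s\pi_sQ_s=P$. Run the stationary chain in two-sided time, writing $S_0,S_1,\dots$ for its states at block boundaries. This couples $S_0$ with $\Sigma$, which is a function of $(Z_k)_{k\le0}$. Define the *splitting information*
$$\iota=I(S_1:Z_{b+1:\infty}\mid S_0,Z_{1:b}).$$

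**Lemma 3.** *Such a scheme gives a classical generator with dissipation at most $\iota$ and memory at most $H(\pi)+Cb$. If $b$ divides $L$, then $\mathbb E\,d_L^2(Q_{S_0},\Sigma)\le L\iota$.*

*Proof.* Put $G_m=H(Z_{1:mb}|S_0)$. The chain rule and the Markov property give
$$G_1+G_{m-1}\le G_m\le G_1+G_{m-1}+\iota .$$
Since $G_m\ge mbh-H(\pi)$, letting $m\to\infty$ yields $G_1\ge bh-\iota$. Hence $G_m\ge m(bh-\iota)$.

Given $S_0$, later outputs are independent of earlier ones. For $L=mb$, bounding $d_L^2$ by relative entropy therefore gives
$$\mathbb E\,d_L^2(Q_{S_0},\Sigma)\le I(S_0:Z_{1:L}\mid Z_{-\infty:0})=Lh-G_m\le L\iota .$$

To emit one symbol at a time, use states $(s,v)$, where $v$ is the part of the current block already emitted and $|v|<b$. Their stationary probabilities are $\pi_sQ_s(v)/b$, with entropy at most $H(\pi)+Cb$. The entropy of the next symbol given the state is $G_1/b$. Reverse this stationary HMM in time. It generates $(X_t)$, and Proposition 1 gives $\Delta=h-G_1/b\le\iota$. $\square$

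**Lemma 4.** *Consider a mixture of at most $r+1$ probability laws at pairwise distance at most $\eta$, together with one arbitrary law of weight $p$. The mutual information between the component and the sample is at most $C\eta^2+h_2(p)$, where $h_2$ is binary entropy.*

*Proof.* Revealing whether the exceptional component was chosen costs at most $h_2(p)$. For the remaining mixture $Q=\sum_j\lambda_jQ_j$, bound relative entropy by $\chi^2$. The information is then at most
$$\int\sum_{j<k}\frac{\lambda_j\lambda_k(Q_j-Q_k)^2}{Q}\le\sum_{j<k}\int\frac{(Q_j-Q_k)^2}{Q_j+Q_k}\le2\sum_{j<k}d^2(Q_j,Q_k).\quad\square$$

### 2. Finite-state hidden Markov processes

Let $P^{(i)}$ be the law of the past given hidden state $i$. The polytope $K'=V\cap\operatorname{conv}\{P^{(i)}\}$ contains $P$ and is preserved by conditioning. Being closed, it also contains $\Sigma$ almost surely.

Choose a maximal $\eta$-separated subset of $K'$. For each of its points $c$, the polytope $\Gamma(c,\eta)\cap K'$ has a bounded number of facets, and hence at most $C$ vertices. Take as states the pairs $(c,\nu)$, with $\nu$ one of these vertices, and set $Q_{(c,\nu)}=\nu$.

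After a symbol $x$, choose a net point $c'$ within $\eta$ of $\nu_x$. By Carathéodory's theorem, $\nu_x$ is a mixture of at most $r+1$ vertices belonging to $c'$. This defines a finite scheme with $b=1$. Lemma 4 gives $\iota\le\delta$ when $\eta^2=\delta/C$.

Decompose $P$ in the same way to obtain an initial distribution. Each step preserves the mixture $P$, because $\sum_x\tau_xP=P$. The Cesàro limit is therefore a suitable $\pi$.

Lemma 3 and (S4), with $L=O(\ell)$, give $\mathbb E\,d^2(c,[\Sigma])\le C\ell\delta$. By Lemma 2(c),
$$H(\pi)\le H_{\sqrt\delta}+H(c\mid[\Sigma])+C\le H_{\sqrt\delta}+C\ln\ell . \tag{S7}$$

Now suppose all labeled transitions are positive. Each $\tau_xP^{(i)}$ is then a combination of all the $P^{(j)}$ with positive coefficients, so $P^{(i)}\le CP^{(k)}$ for all $i,k$. All densities in $K'$ are thus bounded away from zero.

Choose $L_0$ such that length-$L_0$ marginals determine elements of $V$. On $K'$,
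$$d(\mu,\nu)\le C\|\mu-\nu\|\le Cd_{L_0}(\mu,\nu).$$
Use this in place of (S4). The mean squared distances leading to (S6) and (S7) become $O(\delta)$, so both errors become $O(1)$. This proves the HMM assertions of Theorem 4. $\square$

For an example, let the rows of
$$\frac1{10}\begin{pmatrix}5&1\\2&1\end{pmatrix},\qquad\frac1{10}\begin{pmatrix}1&3\\1&6\end{pmatrix}$$
give the coefficients of $\tau_0P^{(i)}$ and $\tau_1P^{(i)}$, respectively. The two conditioning maps are bi-Lipschitz on the segment $[P^{(1)},P^{(2)}]$ and have disjoint images. Futures that differ within $m$ symbols therefore have reverse causal states at distance at least $e^{-Cm}$. It follows that $H_\eta\ge C^{-1}h\ln(1/\eta)-C$. Here $h>0$, since each symbol has conditional probability at least $0.3$.

### 3. General finite-rank processes

It remains to prove the general upper bound. Let $\delta$ be sufficiently small, and set
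$$n=\lceil\ell^{2/3}\rceil,\qquad \eta_i=\ell^{\,i-n-1}\sqrt\delta\quad(0\le i\le n).$$
The block length is $n$. Let $L$ be the least multiple of $n$ with $\gamma^L\le\delta^7$, so that $L=O(\ell)$. For any fixed $C$ and small enough $\delta$,
$$C\eta_0^2\le\delta/2,\qquad C2^n\eta_0^{-2}\le\delta^{-3}. \tag{S8}$$
Below, $\kappa>0$ is a sufficiently small constant, independent of $\delta$.

The scheme normally advances through stages $0,\dots,n$, using larger cells at each stage. It then records symbols until it can restart at stage $0$.

**Regular states.** At stage $i$, choose a maximal $\eta_i$-separated subset of $K$. To each of its points $c$, attach the *cell* $\Gamma(c,2\eta_i)$. Its vertices $\nu_0,\dots,\nu_r\in V_1$ may be signed. Define
$$\underline\nu=\min_k\nu_k,\qquad q_j=\big(\min\{\nu_j,\ 2^{n+1-i}\underline\nu\}\big)_+ .$$

Put $F=\max_k|\nu_k^{1/2}-c^{1/2}|$, so that $\int F^2dP\le C\eta_i^2$. Where $F\le c^{1/2}/10$, every $\nu_k$ lies in $[0.81c,1.21c]$, and $q_j=\nu_j$. Elsewhere, $|q_j-\nu_j|\le|\nu_j|\le121F^2$. Hence
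$$\|q_j-\nu_j\|_1\le C\eta_i^2 . \tag{S9}$$

A *regular state* is a triple $s=(i,c,j)$, with law $Q_s=q_j/q_j(\Omega)$. By (S2) and (S9), $d(Q_s,c)\le C\eta_i$. By Lemma 2(b), there are at most $\delta^{-C}$ regular states.

The measure $q_j$ is a positively homogeneous, $2^{n+1}$-Lipschitz function of the vertices, and the vertices have bounded norm. Applying this function to the measures $\nu_k(w)P_w$ gives a multiple of $P_w$, which lies in $V$. Thus (S3) yields, for every $m$,
$$\sum_{|w|=m}\operatorname{dist}(\tau_wQ_s,V)\le C2^n\gamma^m, \tag{S10}$$
where the distance is taken in $L^\infty(P)$.

**Advancing.** Suppose $i<n$. Call a word $w$ of length $n$ *good* if $c(w)>0$ and
$$d^2(\tau_w\nu_k,\tau_wc)\le\kappa^2\eta_{i+1}^2\,c(w)\quad\text{for all }k.$$
By (S1), the bad words have $c$-probability at most $C\ell^{-2}$. Their $Q_s$-probability is also at most $C\ell^{-2}$, since $Q_s(B)\le2c(B)+2d^2(Q_s,c)$ for every event $B$.

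For a good word, (S2) gives $\nu_k(w)/c(w)=1+O(\kappa\eta_{i+1})$. Taking $\kappa$ small ensures that
$$\nu_j(w)\le2\nu_k(w),\qquad d\big((\nu_k)_w,c_w\big)\le\eta_{i+1}\quad\text{for all }j,k.$$
Choose a stage-$(i+1)$ net point within $\eta_{i+1}$ of $c_w\in K$. Its cell contains every $(\nu_k)_w$. Denote that cell's data by primes, and write $(\nu_j)_w=\sum_k\lambda_k\nu'_k$ as a convex combination. We claim
$$\tau_wq_j\ \ge\ \nu_j(w)\sum_k\lambda_kq'_k . \tag{S11}$$

The right side vanishes where $\underline\nu'\le0$. Elsewhere $q'_k\le\nu'_k$, so it is at most $\tau_w\nu_j$. For each $m$, it is also at most
$$2^{n-i}\nu_j(w)\underline\nu'\le2^{n+1-i}\nu_m(w)\underline\nu'\le2^{n+1-i}\tau_w\nu_m ,$$
because $(\nu_m)_w$ lies in the new cell. These bounds prove (S11).

Dividing (S11) by $q_j(\Omega)$ splits off from $\tau_wQ_s$ a nonnegative combination of the laws of one next-stage cell. By (S9) at both stages, the mass left over, summed over good words, is at most $C\eta_{i+1}^2$.

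**Restarting.** Suppose a probability law $Q$ has $\operatorname{dist}(Q,V)\le\varepsilon:=\kappa\eta_0^2$. Choose $z\in V$ with
$$z-\varepsilon P\le Q\le z+\varepsilon P .$$
Both outer measures have mass within $2\varepsilon$ of one. Their normalizations $\nu\in V_1$ and $\mu\in K$ satisfy $d^2(\nu,\mu)\le C\varepsilon\le\eta_0^2$.

Hence $\nu$ lies in a stage-$0$ cell, say $\nu=\sum_j\lambda_j\nu_j$. Considering the sets $\{\underline\nu\le0\}$ and $\{\underline\nu>0\}$ separately gives
$$Q\ge(1-2\varepsilon)\nu_+\ge(1-2\varepsilon)\sum_j\lambda_jq_j . \tag{S12}$$
By (S9), this splits off all but a fraction $C\eta_0^2$ of $Q$.

**Waiting states.** Fix a regular state $s$, and put $t_k=n+kL$. We define nonnegative remainders $R_w$ for words whose length is a positive multiple of $n$.

At length $t_0$, start with $\tau_wQ_s$. Subtract the part supplied by (S11) if $i<n$ and $w$ is good, and call the result $R_w$. For each subsequent block $v$, obtain $R_{wv}$ from $\tau_vR_w$ as follows. If $|wv|=t_k$ and the normalized measure meets the restart condition, subtract the part supplied by (S12), scaled by the mass. Otherwise subtract nothing.

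Every subtracted part specifies transitions to regular states. Every nonzero remainder defines a *waiting state* $(s,w)$, with law $R_w/R_w(\Omega)$. This completes the decompositions of the scheme. The probability of following the path from $s$ to $(s,w)$ is $R_w(\Omega)$.

Let $m_k=\sum_{|w|=t_k}R_w(\Omega)$, and put $m_{-1}=1$. We have $m_0\le1$ always, and $m_0\le C\ell^{-2}$ when $i<n$.

Just before the subtraction at $t_k$, the measure at $w$ equals $\tau_wQ_s$ minus shifts of the regular laws subtracted earlier. The laws subtracted at $t_j$ have total weight at most $m_{j-1}$. Applying (S10) to each term bounds the sum over $w$ of the distances from $V$. A word that fails the restart condition has mass at most its distance divided by $\varepsilon$. Therefore, for $k\ge1$,
$$m_k\le C\eta_0^2m_{k-1}+C2^n\eta_0^{-2}\sum_{j=0}^{k-1}m_{j-1}\gamma^{(k-j)L}.$$
It follows by induction that
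$$m_k\le\delta^k . \tag{S13}$$
Indeed, this holds for $k=-1,0$. By (S8) and the inductive hypothesis, the right side of the recursion is at most
$$\tfrac12\delta^k+\delta^{k-4}\sum_{u\ge1}\delta^{6u}\le\delta^k .$$

**Stationarity.** Temporarily add an initial state with law $P$, and treat it as a stage-$n$ state. It satisfies (S10) trivially. Starting there, the mixture of state laws remains $P$ at every step.

There are finitely many regular states, and (S13) gives a summable bound on waiting times. The state distributions are therefore tight. A subsequence of their Cesàro averages converges in total variation to a stationary $\pi$ with $\sum_s\pi_sQ_s=P$. The added state has no predecessor, so it and its waiting states have zero stationary mass.

Stage $i+1$ is entered only from a regular state of stage $i$. The stationary masses of the stages are thus nonincreasing, and stage $n$ has mass at most $1/n$. Moreover $\pi_{(s,w)}=\pi_sR_w(\Omega)$, and (S13) gives
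$$\sum_wR_w(\Omega)(\ell+|w|)\le\frac Ln\sum_{k\ge0}m_k(\ell+t_{k+1})\le\frac{C\ell^2}{n}(m_0+\delta).$$
Averaging over $s$,
$$\mathbb E\big[(\ell+|w|)\,\mathbf 1_{\rm waiting}\big]\le\frac{C\ell^2}{n}\Big(\frac1n+\ell^{-2}\Big)\le C\ell^{2/3}. \tag{S14}$$
Waiting states admit a prefix code of length $C(\ell+|w|)$. In particular, $H(\pi)<\infty$.

**Dissipation.** Every split uses at most $r+1$ laws from one cell, at pairwise distance at most $C\eta_n$, plus one remainder. Count the remainder weight as zero when no split occurs, since the next state is then determined by the word. From any state, the mean remainder weight is at most $C\eta_n^2$. Lemma 4 and concavity of $h_2$ give
$$\iota\le C\eta_n^2+h_2(C\eta_n^2)\le C\delta/\ell\le\delta .$$

**Memory.** Let $J$ record the stage of $S_0$, or that $S_0$ is waiting. Put $U=c$ on regular states and $U=[\Sigma]$ on waiting states. On regular states, (S4) and $d(Q_s,c)\le C\eta_n$ give
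$$d^2(c,\Sigma)\le2d_L^2(Q_s,\Sigma)+C\delta .$$
Lemma 3 then implies $\mathbb E\,d^2(U,[\Sigma])\le C\ell\delta$. Given $([\Sigma],J)$, the variable $U$ lies in an $\eta_0$-separated set. By Lemma 2(c),
$$H(U\mid[\Sigma],J)\le C+C\ln(1+C\ell\delta/\eta_0^2)\le Cn\ln\ell .$$

Given $U$ and $J$, only a vertex index or a waiting-state label remains to be specified. Using (S14),
$$H(\pi)\le H_{\sqrt\delta}+\ln(n+2)+Cn\ln\ell+\ln(r+1)+C\ell^{2/3}.$$
Lemma 3 converts the scheme into a classical generator with $\Delta\le\delta$, at a further memory cost of $Cn$. Hence
$$M_c(\delta)\le H_{\sqrt\delta}+C\ell^{2/3}\ln\ell,$$
which completes the proof of Theorem 4. $\square$

## References

1. M. Gu, K. Wiesner, E. Rieper, and V. Vedral. Quantum mechanics can reduce the complexity of classical models. *Nat. Commun.* 3:762, 2012.
2. S. P. Loomis and J. P. Crutchfield. Thermal efficiency of quantum memory compression. arXiv:1911.00998.
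3. A. B. Boyd, D. Mandal, and J. P. Crutchfield. Thermodynamics of modularity: Structural costs beyond the Landauer bound. *Phys. Rev. X* 8:031036, 2018.
4. S. P. Loomis and J. P. Crutchfield. Thermodynamically-efficient local computation and the inefficiency of quantum memory compression. *Phys. Rev. Research* 2:023039, 2020.
5. T. J. Elliott. Memory compression and thermal efficiency of quantum implementations of non-deterministic hidden Markov models. arXiv:2105.06285.
6. J. Thompson, P. M. Riechers, A. J. P. Garner, T. J. Elliott, and M. Gu. Energetic advantages for quantum agents in online execution of complex strategies. arXiv:2503.19896.
7. F. Gerhold and L. J. Fiderer. The thermodynamic value of prediction with quantum memory. arXiv:2612.29371.
8. A. J. P. Garner. The fundamental thermodynamic bounds on finite models. arXiv:1912.03217.
9. S. E. Marzen and J. P. Crutchfield. Nearly maximally predictive features and their dimensions. arXiv:1702.08565.
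10. A. M. Jurgens and J. P. Crutchfield. Divergent predictive states: The statistical complexity dimension of stationary, ergodic hidden Markov processes. arXiv:2102.10487.
11. P. Feng and C. Meng. Recursive memory for prediction and generation. arXiv:2611.13760.
12. D. Kafri and S. Deffner. Holevo's bound from a general quantum fluctuation theorem. arXiv:1207.2978.
13. E. A. Carlen and E. H. Lieb. Remainder terms for some quantum entropy inequalities. arXiv:1402.3840.
14. M. M. Wilde. Recoverability in quantum information theory. arXiv:1505.04661.
15. T. Benoist, M. Fraas, Y. Pautrat, and C. Pellegrini. Invariant measure for quantum trajectories. *Probab. Theory Relat. Fields* 174:307, 2019.
16. W. S. Lovejoy. Computationally feasible bounds for partially observed Markov decision processes. *Oper. Res.* 39:162, 1991.
17. E. Nummelin. A splitting technique for Harris recurrent Markov chains. *Z. Wahrsch. Verw. Gebiete* 43:309, 1978.
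18. M.-D. Choi. A Schwarz inequality for positive linear maps on C\*-algebras. *Illinois J. Math.* 18:565, 1974.
19. F. Hiai and D. Petz. The Golden–Thompson trace inequality is complemented. *Linear Algebra Appl.* 181:153, 1993.
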